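\documentclass[fleqn,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Two-Sided Singular Value Bounds for Prescribing Eigenvalues via Perturbation of Main-Diagonal Submatrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-10mm}

\begin{abstract}
Let $\K$ be a complex square matrix in which only one main-diagonal block may be changed, and let $k$ distinct numbers be given, none of them an eigenvalue of the complementary principal submatrix. The least spectral norm of a perturbation that makes these numbers eigenvalues is bounded below by the supremum of the $k$th smallest singular value of a block triangular matrix. Equality is known under simplicity and rank assumptions at a maximizer. We prove a converse that needs none of these assumptions. The same matrices, formed for the $j$-element subsets of the prescribed numbers, bound the least norm from above through their $\lfloor j^2/2\rfloor$th smallest singular values (the smallest one if $j=1$). The two bounds coincide for $k\le2$ and involve consecutive singular values for $k=3$. If $\lfloor j^2/2\rfloor$ is lowered to $j(j-1)/2$ for $j\ge2$, the upper bound fails by an arbitrarily large factor. The result extends to $r$ main-diagonal blocks perturbed simultaneously, with index $\lfloor rj^2/2\rfloor$, and, with a slightly larger index, to real perturbations of real data.
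\end{abstract}

\section{Introduction}\label{intr}

Wilkinson's problem \cite{wilkinson} asks how far a square matrix is from having a multiple eigenvalue. When the location of that eigenvalue is fixed, Malyshev \cite{malyshev} expressed the spectral norm distance through the second smallest singular value of a block triangular matrix, maximized over one parameter. Gracia \cite{gracia} and Lippert \cite{lippert2} treated two prescribed eigenvalues, and Ikramov and Nazari \cite{ikramov} a triple zero eigenvalue. An arbitrary number of eigenvalues is considered in \cite{lippertk,mengi,klk}, and pencils and analytic matrix functions in \cite{kmnt,kkm}. In this generality a maximized singular value gives a lower bound. It is shown to equal the distance under qualifications at the maximizing point; see, for example, \cite[Theorem 4.7]{kmnt}.

Gracia and Velasco \cite{graciavelasco} studied a multiple eigenvalue when only one part of the matrix may change. Write
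\begin{equation}\label{matrixk}
\K=\begin{bmatrix}A&B\\ C&D\end{bmatrix},\qquad
\K_\Delta=\begin{bmatrix}A&B\\ C&D+\Delta\end{bmatrix},\qquad A\in\F^{n\times n},\quad D,\Delta\in\F^{m\times m},
\end{equation}
where $\F$ is $\mathbb C$ or $\mathbb R$. Throughout the paper, all matrices have entries in $\F$, and \emph{$\Lambda=\{\lambda_1,\dots,\lambda_k\}\subset\F$ consists of $k$ distinct numbers, none of which is an eigenvalue of $A$.} Call $\Delta$ \emph{admissible} if the spectrum of $\K_\Delta$ contains $\Lambda$. Let $d$ be the least value of $\|\Delta\|_2$ on the closed set of admissible $\Delta$, with $d=\infty$ if this set is empty. We denote by $\sigma_\kappa$ the $\kappa$th \emph{smallest} singular value of a square matrix, and put $\sigma_\kappa=\infty$ if $\kappa$ exceeds its order.

For $\F=\mathbb C$ and $k\le m$, Eslahchi and Kokabifar \cite{ek} introduced a $km\times km$ matrix $\cS_k(D,\gamma)$ and showed that $d\ge\sigma_k(\cS_k(D,\gamma))$ for all values of the parameters $\gamma$. Their main result is equality at a maximizer $\gamma_*$. The argument needs the maximum to be attained, the singular value there to be simple, and a matrix built from its singular vector to have rank $k$. These conditions concern the unknown point $\gamma_*$, and without them the method gives no estimate of $d$ from above.

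This paper shows that the same matrices bound $d$ from both sides, with none of these conditions and without $k\le m$. Let $\cS_J(\gamma)$ be the matrix of \cite{ek} formed for the numbers $\lambda_i$, $i\in J$. For $\F=\mathbb C$ we prove (Theorem \ref{main})
\begin{equation}\label{intro}
\max_{J}\ \sup_\gamma\ \sigma_{|J|}\big(\cS_J(\gamma)\big)\ \le\ d\ \le\ \max_{J}\ \sup_\gamma\ \sigma_{\nu_{|J|}}\big(\cS_J(\gamma)\big),
\end{equation}
where $J$ runs over the nonempty subsets of $\{1,\dots,k\}$ and $\nu_j=\max\{1,\lfloor j^2/2\rfloor\}$. This sequence begins $1,2,4,8,12$, so (\ref{intro}) is an exact formula for $k\le 2$.

The shift of the index cannot be avoided. For each $k\ge3$, the ratio of $d$ to the left side of (\ref{intro}) is unbounded. Even the indices $j(j-1)/2$ for $j\ge2$, which differ from $\nu_j$ only by $\lfloor j/2\rfloor$, give no upper bound up to any constant factor (Theorem \ref{sharp}). In particular, the index $4$ is optimal for three eigenvalues. We also extend (\ref{intro}) to real perturbations and to several blocks perturbed at once (Theorem \ref{mainr}). We do not determine the exact optimal indices for $k\ge4$, and the upper bound comes from an existence proof rather than an algorithm.

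The proof is topological. That a lower bound on the inertia of all combinations of quadratic forms yields a nonzero solution of a system of quadratic inequalities is known from the work of Agrachev and Lerario \cite[Corollary 3]{al}. A nonzero solution is not enough here, because each of its $k$ blocks must be nonzero. To obtain this, we adapt the face-by-face construction in the topological Hall theorem of Aharoni and Haxell \cite{ah}.

Section \ref{sec2} collects the linear algebra and states the result for three eigenvalues. Section \ref{sec3} proves it for any $k$, and Section \ref{sec4} passes to several blocks. Section \ref{sec5} contains the examples that limit the choice of indices.

\section{Bounds for a submatrix providing three prescribed eigenvalues}\label{sec2}

The three lemmas of this section are elementary and essentially known. We state them for any $k$, since they are used again later.

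\subsection{Lower bounds from subsets of the eigenvalues}

Put
\begin{equation}\label{Mi}
M_i=D-\lambda_iI_m-C(A-\lambda_iI_n)^{-1}B,\qquad i=1,\dots,k.
\end{equation}
Since $\det(\K_\Delta-\lambda_iI)=\det(A-\lambda_iI)\det(M_i+\Delta)$, the matrix $\Delta$ is admissible exactly when every $M_i+\Delta$ is singular.

Let $J\subseteq\{1,\dots,k\}$ be nonempty. Let $T$ be the upper triangular matrix indexed by $J$ with diagonal entries $\lambda_i$ and entries $-\gamma_{il}\in\F$ for $i<l$. Define
\[
\cS_J(\gamma)=I\otimes D-T\otimes I_m-(I\otimes C)(I\otimes A-T\otimes I_n)^{-1}(I\otimes B).
\]
For $J=\{1,\dots,k\}$ this is the matrix $\cS_k(D,\gamma)$ of \cite{ek}. As the $\lambda_i$ are distinct, the matrices $T$ are precisely the matrices $Z\diag(\lambda_i)_{i\in J}Z^{-1}$ with $Z$ invertible and upper triangular. For such a $Z$,
\begin{equation}\label{sim}
\cS_J(\gamma)=(Z\otimes I_m)\,\diag(M_i)_{i\in J}\,(Z\otimes I_m)^{-1}.
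\end{equation}

\begin{lemma}\label{lower}
If $\sum_{i\in J}\dim\ker(M_i+\Delta)\ge\kappa$, then $\sigma_\kappa(\cS_J(\gamma))\le\|\Delta\|_2$ for all $\gamma$. In particular, $\sigma_{|J|}(\cS_J(\gamma))\le d$.
\end{lemma}

\begin{proof}
By (\ref{sim}), $\cS_J(\gamma)+I\otimes\Delta$ is similar to $\diag(M_i+\Delta)_{i\in J}$. So its kernel has dimension at least $\kappa$, and $\|\cS_J(\gamma)y\|\le\|\Delta\|_2\|y\|$ for every $y$ in this kernel.
\end{proof}

\subsection{Construction of perturbations with a given norm}

Let $H=[H_{il}]_{i,l=1}^k$ be a Hermitian matrix with $m\times m$ blocks. For $v=(v_1,\dots,v_k)$ with $v_i\in\F^m$, and for a Hermitian matrix $P$ indexed by $J$, write
\[
H[v]=\big[v_i^*H_{il}v_l\big]_{i,l=1}^k,\qquad P\circ H=\big[P_{il}H_{il}\big]_{i,l\in J}.
\]
Both matrices are Hermitian. The symbol $\preceq$ denotes the semidefinite order, and eigenvalues are counted with multiplicity. For $\delta\ge0$, let $H(\delta)$ have the blocks $M_i^*M_l-\delta^2I_m$. The next lemma is a case of Douglas' factorization lemma \cite{douglas}.

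\begin{lemma}\label{gram}
We have $d\le\delta$ if and only if $H(\delta)[v]\preceq0$ for some $v$ whose blocks are all nonzero. In that case
\[
\Delta=-UV^\dagger,\qquad V=[v_1,\dots,v_k],\quad U=[M_1v_1,\dots,M_kv_k],
\]
is admissible and $\|\Delta\|_2\le\delta$.
\end{lemma}

\begin{proof}
Note that $H(\delta)[v]=U^*U-\delta^2V^*V$. If $\Delta$ is admissible and $\|\Delta\|_2\le\delta$, choose $0\ne v_i\in\ker(M_i+\Delta)$. Then $U=-\Delta V$, so $U^*U\preceq\delta^2V^*V$. Conversely, this inequality gives $\ker V\subseteq\ker U$. Hence $UV^\dagger V=U$, that is, $(M_i-UV^\dagger)v_i=0$ for all $i$. Also $\|UV^\dagger x\|\le\delta\|VV^\dagger x\|\le\delta\|x\|$ for all $x$.
\end{proof}

\begin{lemma}\label{inertia}
We have $\sup_\gamma\sigma_\kappa(\cS_J(\gamma))\le\delta$ if and only if $P\circ H(\delta)$ has at least $\kappa$ nonpositive eigenvalues for every positive definite $P$ indexed by $J$.
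\end{lemma}

\begin{proof}
By (\ref{sim}),
\begin{equation}\label{congr}
(Z\otimes I)^*\big(\cS_J(\gamma)^*\cS_J(\gamma)-\delta^2I\big)(Z\otimes I)=(Z^*Z)\circ H(\delta).
\end{equation}
Every positive definite $P$ has a Cholesky factorization $Z^*Z$. Now apply Sylvester's law of inertia.
\end{proof}

For three eigenvalues our result reads as follows. In the decreasing numbering of \cite{ek}, the singular values $\sigma_3$ and $\sigma_4$ below are $s_{3m-2}$ and $s_{3m-3}$.

\begin{theorem}\label{three}
Let $\F=\mathbb C$ and $k=3$. Let $d'$ be the largest of the distances $d$ belonging to the two-element subsets of $\Lambda$. Then
\[
\max\Big\{d',\ \sup_\gamma\sigma_3\big(\cS_3(D,\gamma)\big)\Big\}\ \le\ d\ \le\ \max\Big\{d',\ \sup_\gamma\sigma_4\big(\cS_3(D,\gamma)\big)\Big\}.
\]
\end{theorem}

This follows from Theorem \ref{main}, applied to $\Lambda$ and to its two-element subsets. It can give the exact distance where the simplicity assumption fails at every point. For instance, if $A,B,C,D$ are all of the form $X\otimes I_2$, then so is $\cS_3(D,\gamma)$. Hence $\sigma_3=\sigma_4$ for all $\gamma$, and both bounds equal $d$.

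\section{Bounds for $k$ prescribed eigenvalues}\label{sec3}

In view of Lemmas \ref{gram} and \ref{inertia}, we have to pass from the inertia of all the matrices $P\circ H$ to a single $v$ with nonzero blocks and $H[v]\preceq0$. We first choose negative vectors continuously in $P$, and then apply Brouwer's fixed point theorem. Put $\beta=1$ if $\F=\mathbb R$ and $\beta=2$ if $\F=\mathbb C$.

\subsection{Continuous choice of negative vectors}

\begin{lemma}\label{gp}
Let $\Omega$ be a compact cube of dimension less than $\beta\nu$, and let $R:\Omega\to\F^{N\times N}$ be continuous, of rank at least $\nu$ everywhere. Then the continuous maps $\xi:\Omega\to\F^N$ for which $R\xi$ vanishes nowhere are dense in the uniform norm.
\end{lemma}

\begin{proof}
Cover $\Omega$ by finitely many closed subcubes, on each of which some fixed $\nu$ rows of $R$ are linearly independent. Let $\Omega'$ be one of them, and let $R_0$ consist of these rows. The condition that $R\xi$ has no zero on $\Omega'$ is open, so it suffices to show that it is dense.

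Given $\xi$, approximate $y=R_0\xi:\Omega'\to\F^\nu=\mathbb R^{\beta\nu}$ by a polynomial map. The image of that map has measure zero. Subtracting a small constant vector, we obtain a nowhere vanishing map $y'$ as close to $y$ as we wish. The map $R_0^\dagger(y'-y)$ is continuous and small on $\Omega'$. Extend it to $\Omega$ by composing it with a retraction onto $\Omega'$, and add it to $\xi$. The resulting map $\xi'$ satisfies $R_0\xi'=y'$ on $\Omega'$.
\end{proof}

\begin{definition}
Let $Q$ be a continuous function whose values are Hermitian $N\times N$ matrices. A \emph{negative field} for $Q$ on a set is a continuous $\F^N$-valued map $w$ such that $w^*Qw<0$ at every point of that set.
\end{definition}

For $p+q<\beta\nu$, the next lemma is a selection result of the kind proved by Michael \cite{michael}. We also need the case $p+q=\beta\nu$, which is what gives the index $4$ in Theorem \ref{three}.

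\begin{lemma}\label{extension}
Let $X=[0,1]^p$ and $Y=[0,1]^q$, where $p\ge0$, $q\ge1$ and $p+q\le\beta\nu$. Let $Q$ be continuous on $X\times Y$, with at least $\nu$ negative eigenvalues everywhere. Then every negative field on $\partial X\times Y$ extends to a negative field on $X\times Y$. (For $p=0$ the boundary is empty, and the assertion is that a negative field exists.)
\end{lemma}

\begin{proof}
By compactness there is $\eta>0$ such that $Q$ has at least $\nu$ eigenvalues $\le-2\eta$ everywhere. Put $\varphi(t)=\max\{0,-t-\eta\}$ and $R=\varphi(Q)$. Then $R$ is continuous, its rank is at least $\nu$, and
\begin{equation}\label{margin}
(Rx)^*Q(Rx)\le-\eta\|Rx\|^2 .
\end{equation}
Let $0\le\theta\le1$ and $x_\theta=(1-\theta)x+\theta Rx$. For real $t$ we have $t(1-\theta+\theta\varphi(t))^2\le t(1-\theta)^2+t\theta^2\varphi(t)^2$, because $t\varphi(t)\le0$. Diagonalizing $Q$, we get
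\begin{equation}\label{segment}
x_\theta^*Qx_\theta\le(1-\theta)^2x^*Qx-\theta^2\eta\|Rx\|^2 .
\end{equation}
Write $Y=Y'\times[0,1]$ and $\Omega=X\times Y'$. Thus $X\times Y=\Omega\times[0,1]$ and $\dim\Omega<\beta\nu$.

\emph{Step 1: extension to $\Omega\times\{0\}$.} Identify this set with $\Omega$. If $p=0$, take $R\xi$, with $\xi$ from Lemma \ref{gp}. Otherwise the field is given on $\Omega_0=\partial X\times Y'$. Extend it to a continuous map $\bar w$ on $\Omega$. Let $g$ be the distance to $\Omega_0$, and choose $c>0$ such that $\bar w$ is negative on the compact set $O=\{g\le2c\}$. Put
\[
\chi_1=\min\{1,g/c\},\qquad \chi_2=\min\{1,\max\{0,g/c-1\}\}.
\]
By Lemma \ref{gp}, there is $\xi$ such that $R\xi$ vanishes nowhere and $x=(1-\chi_1)\bar w+\chi_1\xi$ is still negative on $O$. Define $w=(1-\chi_2)x+\chi_2Rx$. It agrees with the given field on $\Omega_0$. At points where $\chi_2<1$ we are in $O$, and $w$ is negative by (\ref{segment}). At points where $\chi_2=1$ we have $w=R\xi$, which is negative by (\ref{margin}).

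\emph{Step 2: removal of the lateral boundary.} The field is now defined on $(\Omega\times\{0\})\cup(\partial X\times Y'\times[0,1])$. There is a homeomorphism of $X\times[0,1]$ onto itself that carries $(X\times\{0\})\cup(\partial X\times[0,1])$ onto $X\times\{0\}$; see \cite[Section 4.2]{hatcher}. Take its product with the identity of $Y'$, and use it to transport $Q$ and the field. It remains to extend a negative field $w_0$ from $\Omega\times\{0\}$ to $\Omega\times[0,1]$.

\emph{Step 3: continuation along the interval.} Choose $0=t_0<\dots<t_L=1$ such that $\|Q(z,t)-Q(z,t_i)\|_2<\eta$ for $z\in\Omega$ and $t_i\le t\le t_{i+1}$. Suppose that $w_i$ is a negative field for $Q(\cdot,t_i)$ on $\Omega$. By Lemma \ref{gp}, choose $\xi$ such that $w_{i+1}=R(\cdot,t_i)\xi$ vanishes nowhere, and so close to $w_i$ that the segment from $w_i$ to $\xi$ consists of negative fields for $Q(\cdot,t_i)$. By (\ref{segment}), the same holds for the segment from $\xi$ to $w_{i+1}$. By (\ref{margin}), $w_{i+1}$ is negative for $Q(\cdot,t)$ whenever $t_i\le t\le t_{i+1}$.

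For $i=0,\dots,L-1$ in turn, traverse the two segments with $t=t_i$ fixed, and then let $t$ increase to $t_{i+1}$ with $w_{i+1}$ fixed. This gives a continuous map $W$ on $\Omega\times[0,1]$ and a continuous nondecreasing map $\tau$ of $[0,1]$ onto itself such that
\[
W(z,0)=w_0(z),\qquad W(z,u)^*\,Q(z,\tau(u))\,W(z,u)<0 .
\]
By compactness, the inequality persists when $\tau$ is replaced by the homeomorphism $\tau_\varepsilon(u)=(1-\varepsilon)\tau(u)+\varepsilon u$ with small $\varepsilon>0$. Then $W(z,\tau_\varepsilon^{-1}(t))$ is the required extension.
\end{proof}

\subsection{Upper bounds for the optimal perturbation}

The following theorem treats $r$ matrices at once. This section needs only $r=1$, and Section \ref{sec4} uses the general case. Put
\begin{equation}\label{nu}
\nu_j(r)=\begin{cases}\max\{1,\ \lfloor rj^2/2\rfloor\},&\F=\mathbb C,\\[2pt] \max\{1,\ rj(j+1)/2-1\},&\F=\mathbb R.\end{cases}
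\end{equation}
If $h_j$ is the real dimension of the space of Hermitian $j\times j$ matrices over $\F$, then $\nu_j(r)$ is the least positive integer with $\beta\nu_j(r)\ge rh_j-1$.

\begin{theorem}\label{hall}
Let $H^1,\dots,H^r$ be Hermitian matrices, each with $k\times k$ blocks of order $m$. Suppose that, for every nonempty $J\subseteq\{1,\dots,k\}$ and all positive definite $P_1,\dots,P_r$ indexed by $J$, the matrix $\sum_bP_b\circ H^b$ has at least $\nu_{|J|}(r)$ nonpositive eigenvalues. Then there are unit vectors $v_1,\dots,v_k\in\F^m$ such that $H^b[v]\preceq0$ for $b=1,\dots,r$.
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$ and put $G^b=H^b-\varepsilon I$. It suffices to find $v$ with nonzero blocks such that $G^b[v]\preceq0$ for all $b$. Indeed, normalizing the blocks acts on $G^b[v]$ by a diagonal congruence. So we obtain unit vectors with $H^b[v]\preceq\varepsilon I$, and a limit point as $\varepsilon\to0$ proves the theorem.

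\emph{Step 1: a negative field that respects the faces of a simplex.} For a nonempty $J$ with $j$ elements, let $\Sigma_J$ be the simplex of probability vectors $s\in\mathbb R^k$ supported on $J$. Let $\cP_J$ be the set of tuples $P=(P_1,\dots,P_r)$ of positive semidefinite matrices indexed by $J$ such that
\[
\textstyle\sum_b(P_b)_{ii}=1\qquad(i\in J).
\]
The sets $\Sigma_J$ and $\cP_J$ are compact and convex, of dimensions $p=j-1$ and $q=rh_j-j$. Hence they are homeomorphic to cubes, with relative boundaries corresponding to boundaries, and $p+q\le\beta\nu_j(r)$. For $P\in\cP_J$ put
\[
\textstyle Q_J(P)=\sum_bP_b\circ G^b=\sum_bP_b\circ H^b-\varepsilon I .
\]
By continuity of eigenvalues, the hypothesis also holds for semidefinite $P_b$. So $Q_J(P)$ has at least $\nu_j(r)$ negative eigenvalues on all of $\cP_J$.

By induction on $j$ we construct negative fields $w^J(s,P)$ for $Q_J(P)$ on $\Sigma_J\times\cP_J$ such that
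\begin{equation}\label{faces}
w^J(s,P)=w^{J'}(s,P|_{J'})\qquad\text{if }\ \emptyset\ne J'\subsetneq J\ \text{ and }\ s\in\Sigma_{J'} .
\end{equation}
Here $P|_{J'}\in\cP_{J'}$ is the tuple of principal submatrices, and the right side is padded with zero blocks. If $j=r=1$, the domain is a point and we take any negative vector. In all other cases $q\ge1$. By the induction hypothesis, the prescriptions (\ref{faces}) agree on intersections of faces, so they define a continuous map on $\partial\Sigma_J\times\cP_J$. This map is a negative field, because $Q_{J'}(P|_{J'})$ is a principal submatrix of $Q_J(P)$. Lemma \ref{extension} extends it to $\Sigma_J\times\cP_J$.

Take $J=\{1,\dots,k\}$, drop it from the notation, and normalize. We have a continuous map $w=(w_1,\dots,w_k)$ on $\Sigma\times\cP$ with
\begin{equation}\label{field}
\textstyle\sum_i\|w_i\|^2=1,\qquad w^*Q(P)w<0,\qquad w_i=0\ \text{ whenever }s_i=0 .
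\end{equation}

\emph{Step 2: separating matrices.} Let $\mathcal B$ be the set of all $v$ with $\|v_i\|\le1$ for every $i$. For $v\in\mathcal B$ put
\[
Y_b(v)=G^b[v]+\diag\big(1-\|v_i\|^2\big)_{i=1}^k .
\]
If some $v$ satisfies $Y_b(v)\preceq0$ for all $b$, we are done. Indeed, then $G^b[v]\preceq0$, and no $v_i$ is zero, since $v_i=0$ would produce a diagonal entry $1$. So assume that, for each $v\in\mathcal B$, some $Y_b(v)$ has a nonzero positive part $Y_b(v)_+$.

Write $\langle F,Y\rangle=\sum_{i,l}F_{il}Y_{il}$. For $\theta>0$ define the positive definite matrices
\[
F_b(v)=c(v)\big(\,\overline{Y_b(v)_+}+\theta I\,\big),
\]
where the bar is entrywise conjugation and $c(v)>0$ is determined by $\sum_b\tr F_b(v)=1$. They are continuous in $v$. As $\mathcal B$ is compact, we can fix $\theta$ so small that
\begin{equation}\label{positive}
\sum_b\langle F_b(v),Y_b(v)\rangle=c(v)\sum_b\Big(\tr\big(Y_b(v)_+^2\big)+\theta\tr Y_b(v)\Big)>0\qquad(v\in\mathcal B).
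\end{equation}
The numbers $\pi_i(v)=\sum_bF_b(v)_{ii}$ are positive and have sum $1$. The matrices
\[
\widehat F_b(v)=\diag(\pi_i(v))^{-1/2}\,F_b(v)\,\diag(\pi_i(v))^{-1/2}
\]
form an element $\widehat F(v)$ of $\cP$.

\emph{Step 3: a fixed point.} For $\tau>0$ define continuous maps on $\Sigma\times\cP$ by
\[
v_i=\frac{w_i}{\max\{\|w_i\|,\tau\}},\qquad x_i=\|w_i\|\,v_i .
\]
Then $v\in\mathcal B$, $\|x_i-w_i\|\le\tau$, and $0\le\|w_i\|^2(1-\|v_i\|^2)\le\tau^2$. By (\ref{field}) and compactness, we can fix $\tau$ so small that
\begin{equation}\label{negative}
x^*Q(P)x+\sum_i\|w_i\|^2\big(1-\|v_i\|^2\big)<0\qquad\text{on }\Sigma\times\cP .
\end{equation}
Put $g_i=\max\{0,\pi_i(v)-\|w_i\|^2\}$ and $g=\sum_ig_i$. Using Nash's map \cite{nash} on the simplex, consider
\[
(s,P)\longmapsto\bigg(\Big(\frac{s_i+g_i}{1+g}\Big)_{i=1}^k,\ \widehat F(v)\bigg).
\]
This is a continuous map of the compact convex set $\Sigma\times\cP$ into itself. By Brouwer's theorem it has a fixed point $(s,P)$. There we have $g_i=s_ig$ for all $i$.

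If $s_i=0$, then $w_i=0$ and $g_i=\pi_i>0$, which is impossible. So every $s_i$ is positive. If $g>0$, it follows that $\pi_i>\|w_i\|^2$ for all $i$, although both families have sum $1$. Thus $g=0$, and comparing the sums gives $\pi_i=\|w_i\|^2$ for all $i$. The equation $P=\widehat F(v)$ now reads $F_b(v)_{il}=\|w_i\|\|w_l\|(P_b)_{il}$. Therefore the left sides of (\ref{positive}) and (\ref{negative}) are equal at this point, which is a contradiction.
\end{proof}

For positive integers $\kappa_1,\dots,\kappa_k$ define
\begin{equation}\label{alpha}
\alpha(\kappa_1,\dots,\kappa_k)=\max_{\emptyset\ne J\subseteq\{1,\dots,k\}}\ \sup_\gamma\ \sigma_{\kappa_{|J|}}\big(\cS_J(\gamma)\big).
\end{equation}

\begin{theorem}\label{main}
Let $\K$ be as in (\ref{matrixk}), and let $\lambda_1,\dots,\lambda_k\in\F$ be distinct and outside the spectrum of $A$. With $\nu_j=\nu_j(1)$ from (\ref{nu}),
\[
\alpha(1,2,\dots,k)\ \le\ d\ \le\ \alpha(\nu_1,\nu_2,\dots,\nu_k).
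\]
In particular, $d=\alpha(1,\dots,k)$ for $k\le2$, over both fields.
\end{theorem}

\begin{proof}
The lower bound is Lemma \ref{lower}. Let $\delta=\alpha(\nu_1,\dots,\nu_k)$, which we may assume to be finite. By Lemma \ref{inertia}, $H(\delta)$ satisfies the hypothesis of Theorem \ref{hall} with $r=1$. Hence $H(\delta)[v]\preceq0$ for some unit vectors $v_i$, and Lemma \ref{gram} gives $d\le\delta$. Finally, $\nu_1=1$ and $\nu_2=2$ for both fields.
\end{proof}

\begin{remark}
Restricting $P\circ H(\delta)$ to a diagonal block shows that $\sigma_\kappa(\cS_J(\gamma))\le\sigma_\kappa(M_i)$ for $i\in J$. So the upper bound is finite whenever $m\ge\nu_k$. For smaller $m$ it may be infinite.
\end{remark}

\begin{remark}
The conditional equality of \cite{ek} fits the same framework, by the usual first-order argument. Let $\gamma_*$ be a local maximizer of $\sigma_k(\cS_k(D,\gamma))$, and suppose that the value $\delta$ there is a simple singular value, with right singular vector $y$. Take $Z$ as in (\ref{sim}), with positive diagonal, and put $v=(Z\otimes I)^{-1}y$. By (\ref{congr}), the $k$th smallest eigenvalue of $P\circ H(\delta)$ is nonpositive for $P$ near $Z^*Z$. At $Z^*Z$ it is zero and simple, with eigenvector $v$. Its derivative with respect to $P$ therefore vanishes, which means that $H(\delta)[v]=0$. If all $v_i$ are nonzero, Lemmas \ref{lower} and \ref{gram} give $d=\delta$. The last condition is weaker than the rank condition, since $[y_1,\dots,y_k]=[v_1,\dots,v_k]Z^T$.
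\end{remark}

\section{Changing several main diagonal blocks at once}\label{sec4}

In \cite{ek}, a permutation moves any single main-diagonal block to the southeast corner. We now allow $r$ such blocks, of orders $m_1,\dots,m_r$, to change simultaneously. After a permutation similarity, let $D$ in (\ref{matrixk}) be the principal submatrix on their rows and columns, so that $m=m_1+\dots+m_r$. From now on, $d$ is the least spectral norm of an admissible perturbation of the form
\[
\Delta=\diag(\Delta_1,\dots,\Delta_r),\qquad\Delta_b\in\F^{m_b\times m_b}.
\]

Let $E_b$ be the orthogonal projector of $\F^m$ onto the coordinates of the $b$th block. For a tuple $Z=(Z_1,\dots,Z_r)$ of invertible upper triangular matrices indexed by $J$, put
\[
\cZ=\sum_{b=1}^rZ_b\otimes E_b,\qquad \cS_J(Z)=\cZ\,\diag(M_i)_{i\in J}\,\cZ^{-1}.
\]
Define $\alpha(\kappa_1,\dots,\kappa_k)$ by (\ref{alpha}), with the supremum taken over $Z$. By (\ref{sim}), this agrees with the earlier definition when $r=1$.

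\begin{theorem}\label{mainr}
Let $r$ main-diagonal blocks be perturbed, and let $\lambda_1,\dots,\lambda_k\in\F$ be distinct and outside the spectrum of $A$. Then
\[
\alpha(1,2,\dots,k)\ \le\ d\ \le\ \alpha\big(\nu_1(r),\nu_2(r),\dots,\nu_k(r)\big).
\]
\end{theorem}

\begin{proof}
The matrix $\cZ$ commutes with $I\otimes\Delta$ for every block diagonal $\Delta$. So Lemma \ref{lower} holds for $\cS_J(Z)$ and such $\Delta$, with the same proof. This gives the lower bound.

Let $\delta$ be the right side, assumed finite, and let $H^b$ have the blocks $M_i^*E_bM_l-\delta^2E_b$. Since $\cZ^*\cZ=\sum_b(Z_b^*Z_b)\otimes E_b$, we have
\[
\cZ^*\big(\cS_J(Z)^*\cS_J(Z)-\delta^2I\big)\cZ=\sum_b(Z_b^*Z_b)\circ H^b .
\]
As in Lemma \ref{inertia}, the hypothesis of Theorem \ref{hall} follows. Take the unit vectors $v_i$ that it provides, form $U$ and $V$ as in Lemma \ref{gram}, and let $U_b$ and $V_b$ be their $b$th block rows. Then $U_b^*U_b-\delta^2V_b^*V_b=H^b[v]\preceq0$. As in Lemma \ref{gram}, $\Delta_b=-U_bV_b^\dagger$ satisfies $\Delta_bV_b=-U_b$ and $\|\Delta_b\|_2\le\delta$. Hence $(M_i+\Delta)v_i=0$ for all $i$, and $\|\Delta\|_2\le\delta$.
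\end{proof}

For $\F=\mathbb C$, $k=1$ and invertible $M_1$, the number $1/d$ is the structured singular value of $M_1^{-1}$ for $r$ full blocks, and $1/\alpha(1)$ is its diagonal scaling bound. Since $\nu_1(r)=1$ for $r\le3$, we recover Doyle's theorem \cite{doyle} that these agree for at most three blocks. Thus that theorem and the formula for two prescribed eigenvalues are the cases of Theorem \ref{mainr} in which the two index sequences coincide.

\section{Sharpness of the indices and examples}\label{sec5}

To build examples, it is enough to specify the matrices $M_i$.

\begin{lemma}\label{realize}
For any distinct $\lambda_1,\dots,\lambda_k\in\F$ and any $M_1,\dots,M_k\in\F^{m\times m}$, there is a matrix $\K$ for which (\ref{Mi}) holds.
\end{lemma}

\begin{proof}
Choose distinct real $a_1,\dots,a_k$ outside $\Lambda$. Take $A=\diag(a_l)\otimes I_m$, $B=[I_m,\dots,I_m]^T$, $C=[C_1,\dots,C_k]$ and $D=0$. Then (\ref{Mi}) becomes $\sum_l(a_l-\lambda_i)^{-1}C_l=-M_i-\lambda_iI_m$. This system can be solved for the $C_l$, because a Cauchy matrix is invertible.
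\end{proof}

For $\F=\mathbb C$ and $j\ge2$ we have $\nu_j(r)=r\binom j2+\lfloor rj/2\rfloor$. The next theorem shows that the term of lower order cannot be dropped, even at the price of a constant factor.

\begin{theorem}\label{sharp}
Let $k\ge2$ and $r\ge1$, and suppose that
\[
\kappa_j\le r\binom j2+1\quad(1\le j<k),\qquad \kappa_k\le r\binom k2 .
\]
For any distinct $\lambda_1,\dots,\lambda_k\in\F$, there are matrices $\K$, with $r$ perturbed blocks of order $k$, for which $\alpha(\kappa_1,\dots,\kappa_k)\le1$ while $d$ is finite and arbitrarily large.
\end{theorem}

\begin{proof}
Let $\Pi$ be the permutation matrix of an $r$-cycle, with $\Pi=1$ if $r=1$. Let $e_1,\dots,e_k$ be the standard basis of $\F^k$. For $\rho>0$, use Lemma \ref{realize} to realize
\[
M_i=\Pi\otimes e_ie_i^T+\rho\sum_{l>i}I_r\otimes e_le_l^T\quad(i<k),\qquad M_k=\rho\,I_r\otimes e_ke_k^T .
\]
The perturbation $-\rho I$ is admissible, so $d$ is finite.

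We have $\dim\ker M_i=r(i-1)$ for every $i$. Over $J=\{1,\dots,k\}$, these dimensions add up to $r\binom k2$. Over a $j$-element set other than $\{1,\dots,j\}$, they add up to at least $r\binom j2+1$. For $J=\{1,\dots,j\}$ with $j<k$, take $\Delta=-I_r\otimes e_je_j^T$, which is block diagonal of norm $1$. Then $\ker(M_i+\Delta)\supseteq\ker M_i$ for $i\le j$. The inclusion is strict for $i=j$, because $\Pi-I_r$ is singular. Lemma \ref{lower}, in the form noted in the proof of Theorem \ref{mainr}, now gives $\alpha(\kappa_1,\dots,\kappa_k)\le1$.

Suppose that $d$ stays bounded along a sequence $\rho\to\infty$. Along a subsequence, optimal perturbations converge to some $\Delta=\diag(\Delta_b)$. Let $\Delta_b^{(i)}$ be the leading $i\times i$ submatrix of $\Delta_b$, and put
\[
\phi_0=1,\qquad\phi_i=\prod_{b=1}^r\det\Delta_b^{(i)}.
\]
In each of the $k$ singular matrices, divide by $\rho$ the rows in which $M_i$ has an entry $\rho$, and let $\rho\to\infty$ in the determinant. For $i=k$ this gives $\phi_{k-1}=0$. For $i<k$, with $e_i$ now taken in $\F^i$, it gives
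\[
0=\det\big(\Pi\otimes e_ie_i^T+\diag(\Delta_b^{(i)})\big)=\phi_i+(-1)^{r-1}\phi_{i-1}.
\]
To check the last equality, which is a polynomial identity, we may assume that $\phi_{i-1}\ne0$. By a Schur complement, the determinant is then $\phi_{i-1}\det(\Pi+\diag(x_b))$ with $x_b=\det\Delta_b^{(i)}/\det\Delta_b^{(i-1)}$, and $\det(\Pi+\diag(x_b))=x_1\cdots x_r+(-1)^{r-1}$.

Consequently $|\phi_{k-1}|=|\phi_0|=1$, which is a contradiction. So $d\to\infty$ as $\rho\to\infty$.
\end{proof}

\begin{corollary}
Let $k\ge2$. The equality $d=\alpha(1,\dots,k)$ holds for all data if $k=2$ and $r=1$. For every other pair $(k,r)$, there is no constant $c$ such that $d\le c\,\alpha(1,\dots,k)$ for all data. In particular, $\sigma_4$ cannot be replaced by $\sigma_3$ in the upper bound of Theorem \ref{three}, even for $m=3$.
\end{corollary}

\begin{proof}
The first assertion is part of Theorem \ref{main}. Otherwise $r(k-1)\ge2$, so $k\le r\binom k2$. Since also $j\le\binom j2+1$ for every $j$, Theorem \ref{sharp} applies with $\kappa_j=j$.
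\end{proof}

Theorem \ref{sharp} restricts all the indices together. One might hope that large indices for small subsets would allow slow growth afterwards. Quadratic growth is necessary even then.

\begin{theorem}\label{quadratic}
Let $r=1$, and let $\kappa_1,\kappa_2,\dots$ be positive integers with $\kappa_j\le j^2/8$ for all sufficiently large $j$. Then $d>\alpha(\kappa_1,\dots,\kappa_k)$ for some $k$, $\Lambda$ and $\K$ with $k\le m$.
\end{theorem}

\begin{proof}
Choose an integer $e\ge2$ such that $\kappa_j\le\max\{e,j^2/8\}$ for all $j$. Put $a=2e-1$, $k=2a$ and $m=ke$, and split $\{1,\dots,k\}$ into two classes of size $a$. Write $\F^m$ as an orthogonal sum $L_1\oplus\dots\oplus L_k$ of copies of $\F^e$. Regard the elements of each $L_i$ as polynomials of degree less than $e$.

Let $G$ be the real symmetric $m\times m$ matrix such that, for $x\in L_i$ and $y\in L_l$,
\[
x^*Gy=\begin{cases}\overline{x(l)}\,y(i),&\text{if $i$ and $l$ lie in different classes},\\ 0,&\text{otherwise}.\end{cases}
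\]
Choose $c>0$ such that $I+cG$ is positive definite, and put $W=(I+cG)^{1/2}$. Then $W$ is isometric on each $L_i$, so it agrees on $L_i$ with an orthogonal matrix $O_i$. Let $M_i$ equal $O_i$ on $L_i$ and $2O_i$ on $L_i^\perp$, and realize these matrices by Lemma \ref{realize}. For $v_i\in L_i$ and $v_l\in L_l$ we have
\begin{equation}\label{entries}
v_i^*(M_i^*M_l-I)v_l=c\,v_i^*Gv_l .
\end{equation}

A set $J$ with $j$ elements contains a set $J'$ of at least $j/2$ indices from one class. By (\ref{entries}), the form $P\circ H(1)$ vanishes on the vectors with $v_i\in L_i$ for $i\in J'$ and $v_i=0$ otherwise. These form a subspace of dimension $e|J'|$. This is at least $\max\{e,j^2/8\}$, because $e\ge k/4$. So $P\circ H(1)$ has at least $\kappa_j$ nonpositive eigenvalues, and Lemma \ref{inertia} gives $\alpha(\kappa_1,\dots,\kappa_k)\le1$.

Suppose that $d\le1$. By Lemma \ref{gram}, $H(1)[v]\preceq0$ for some nonzero $v_1,\dots,v_k$. The matrix $M_i^*M_i-I$ is positive semidefinite with kernel $L_i$. So $v_i\in L_i$ and the diagonal of $H(1)[v]$ is zero, whence $H(1)[v]=0$. By (\ref{entries}), $v_i(l)=0$ or $v_l(i)=0$ for each of the $a^2$ unordered pairs of indices from different classes. But the $2a$ nonzero polynomials $v_i$ have at most $2a(e-1)<a^2$ roots in total. Hence $d>1$.
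\end{proof}

We close with a small example that can be checked by hand. Let $\Lambda=\{-10,-1,0\}$, in this order, and let the southeast block of
\[
\K=\left[\begin{array}{c|cc}80&1&0\\ \hline -6480&-81&0\\ 0&0&0\end{array}\right]
\]
be perturbed. Here $M_1=\diag(1,10)$, $M_2=\diag(0,1)$ and $M_3=0$. For $\Delta=[x_{il}]$, admissibility means
\[
\det\Delta=0,\qquad\det\Delta+x_{11}=0,\qquad\det\Delta+10x_{11}+x_{22}+10=0 .
\]
Thus $x_{22}=-10$, and $d=10$, attained by $\Delta=\diag(0,-10)$.

On the other hand, the pairs $\{\lambda_1,\lambda_2\}$, $\{\lambda_1,\lambda_3\}$ and $\{\lambda_2,\lambda_3\}$ are produced by the perturbations $-I$, $\diag(-1,0)$ and $0$, respectively. Also $\sigma_1(M_1)=1$, and $\sigma_3(\cS_3(D,\gamma))=0$ for all $\gamma$ by Lemma \ref{lower}. Hence $\alpha(1,2,3)=1$, and the lower bound misses the distance by a factor of $10$. By Theorem \ref{three}, the next singular value detects the obstruction: $\sup_\gamma\sigma_4(\cS_3(D,\gamma))\ge10$.

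\end{document}
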